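\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Competitive Analysis for Discrete Machine-Minimizing Scheduling of Unit Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Online machine minimization for unit jobs has optimal competitive factor $e$ when each job may run at any time between its arrival and its deadline. We study the discrete version, in which each unit job lists the time slots it may use. For $n$ jobs, we show that the optimal factor is $(1+o(1))\ln n/\ln\ln n$, with or without randomization. The lower bound needs only two slots per job. For deterministic algorithms that are told the optimal number of machines, we find the factor exactly: it is the least positive integer $c$ with $(c+2)!>2n$. Finally, if each job may use at least a $1/\Delta$ fraction of the slots between its arrival and its deadline, and $\Delta$ is known, then the optimal factor lies between $\Delta$ and $\Delta+O(\Delta^{3/4})$.
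\end{abstract}

\section{Introduction}

In machine minimization, every job comes with a set of time intervals and has to be executed in one of them, using as few machines as possible. In the \emph{continuous} version the intervals are described by an arrival time, a deadline, and an execution time. In the \emph{discrete} version they are given as a list~\cite{CGKN}. The latter covers, for instance, a job that needs a person or a communication link which is available only at certain times.

\smallskip

Offline, randomized rounding approximates both versions within $O(\log n/\log\log n)$~\cite{RT}, and the discrete version is hard to approximate within $\Omega(\log\log n)$~\cite{CN}. For unit jobs and integral times, both versions are bipartite matching problems and can be solved exactly.

\smallskip

Online, the attention has gone to the continuous version. Shi and Ye~\cite{SY} studied unit jobs with a common deadline. Kao, Chen, Rutter, and Wagner~\cite{KCRW} showed that the algorithm of~\cite{SY} can miss deadlines. For unit jobs with arbitrary deadlines, they proved that the optimal competitive factor lies between $2.09$ and $5.2$. Devanur et al.~\cite{DMPY} showed that it equals $e$, and noted that this also follows from the work of Bansal, Kimbrel, and Pruhs~\cite{BKP}. With arbitrary execution times and no preemption, a constant factor is impossible in general~\cite{Saha} but attainable in several special cases~\cite{DMPY,CMS14}. For preemptive jobs, see~\cite{CMS18,IMPS}.

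\smallskip

Two other lines of work bear on the discrete version with unit jobs. If time slots are viewed as servers, it becomes load balancing with restricted assignment. Azar, Naor, and Rom~\cite{ANR} proved that the optimal factor for that problem is logarithmic, even with randomization. Their model fixes the server of a job as soon as the job is presented, whereas a scheduler may wait. Their upper bound therefore carries over, but their lower bound does not. On the throughput side, Riedel~\cite{Riedel} considered unit jobs with lists of slots on one machine, under the name \emph{online request server matching}, and showed that the optimal deterministic factor is $3/2$. Related models appear in~\cite{BRS}.

\paragraph{Our Focus and Contribution.}

We ask how far the constant competitiveness established in~\cite{KCRW} extends into the discrete version. The best bounds we know of in the literature for $n$ unit jobs are the lower bound $e$ and the logarithmic upper bound above. We prove the following.

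\begin{itemize}
\item The optimal competitive factor is $(1+o(1))\ln n/\ln\ln n$ (Theorems~\ref{thm-rand} and~\ref{thm-main}). The upper bound is deterministic. The lower bound holds for randomized algorithms that know the optimum, even with at most two slots per job.

\item If $n$ and the optimum are known, the optimal deterministic factor is exactly
$$\min\{c\in\mathbb{Z}_{\ge1} : (c+2)!>2n\}$$
for every $n$ (Theorem~\ref{thm-exact}). More generally, given $c$ times the optimal number of machines, our algorithm misses at most a $2/(c+2)!$ fraction of the deadlines. When the optimum is one machine, no deterministic algorithm guarantees a smaller fraction.

\item Suppose each job may use at least a $1/\Delta$ fraction of the slots between its arrival and its deadline, with $\Delta$ known. The case $\Delta=1$ is the model of~\cite{KCRW}. Then the optimal factor, deterministic or randomized, lies between $\Delta$ and $\Delta+27\Delta^{3/4}$ (Theorems~\ref{thm-sparse-lb} and~\ref{thm-sparse-ub}).
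\end{itemize}

Several ingredients come from earlier work. The case $c=1$ of the fraction $2/(c+2)!$ corresponds to the factor $3/2$ of Riedel~\cite{Riedel}, and the idea of keeping a revisable matching of the waiting jobs is also found there. Our adversaries are elimination processes in the spirit of~\cite{ANR}. Like the adversary of~\cite{KCRW}, from which we borrow the word, they build up a \emph{debt} of postponed jobs. Guessing the optimum geometrically is standard (see, e.g.,~\cite{CMS14}). So is passing refused jobs along a sequence of levels, which by itself gives a logarithmic factor. The main new step is Lemma~\ref{lem-trap}. It traces refused jobs back to earlier slots in which all machines were busy, and this makes the levels shrink at a factorial rate.

\section{Notations, Problem Model, and Helper Lemmas}

We first fix the model and then record two facts about matchings.

\subsection{Job Model}

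Time is divided into slots $0,1,2,\ldots$, and every job needs one slot on one machine. A job is a pair $j=(a_j,A_j)$. Here $a_j$ is its \emph{arrival time}, and $A_j$ is a finite non-empty set of \emph{admissible} slots, none earlier than $a_j$. The \emph{deadline} of $j$ is $d_j=1+\max A_j$, and its \emph{sparsity} is $(d_j-a_j)/|A_j|$. The jobs of~\cite{KCRW} are exactly those of sparsity $1$.

A job set $\J$ is finite and may contain identical jobs. Its \emph{horizon} is its largest deadline, and its sparsity is the largest sparsity of its jobs. We write $\J(t)$ for the set of jobs with $a_j\le t$.

\subsection{Online Job Scheduling}

A \emph{schedule} assigns an admissible slot to every job. Its \emph{load}, or number of machines, is the largest number of jobs assigned to one slot. The least possible load is $\OPT(\J)$. Note that
\begin{equation}\label{eq-size}
|\J|/\OPT(\J)\le N \quad\text{whenever $\J$ has at most $N$ jobs or horizon at most $N$.}
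\end{equation}

At time $t$, an online algorithm learns the jobs with $a_j=t$, including their sets $A_j$. It then chooses which jobs to execute in slot $t$. A job is \emph{pending} if it has arrived and has not been executed, and it is \emph{lost} if it is never executed. An algorithm is \emph{feasible} if it never loses a job.

\begin{definition}[Competitive Factor]
A feasible online algorithm is $c$-competitive on a class of job sets if it uses at most $c\cdot\OPT(\J)$ machines on every $\J$ in the class. For a randomized algorithm we count the expected number of machines, with $\J$ fixed in advance.
\end{definition}

We allow no additive constant. The lower bounds in Theorems~\ref{thm-rand} and~\ref{thm-sparse-lb} hold for every value of the optimum, so such a constant would not affect them.

\subsection{Technical Helper Lemmas}

A \emph{$w$-plan at time $t$} for a set of jobs is a schedule of load at most $w$ that uses only slots $t,t+1,\ldots$. A job $j$ is \emph{confined} to a set $U$ of slots at time $t$ if $A_j\cap[t,\infty)\subseteq U$.

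\begin{lemma}\label{lem-hall}
Let $w$ be a positive integer. A set of jobs has a $w$-plan at time $t$ if and only if, for every finite set $U$ of slots not earlier than $t$, at most $w|U|$ of its jobs are confined to $U$ at time $t$.
\end{lemma}

\begin{proof}
Apply Hall's theorem with $w$ copies of each slot.
\end{proof}

\begin{lemma}\label{lem-block}
Let $\pi$ be a $w$-plan for $P$ at time $t$, and suppose that $P\cup\{j\}$ has no $w$-plan at time $t$. Then there is a finite set $U$ of slots such that $\pi$ assigns exactly $w$ jobs to every slot of $U$, and all these jobs, as well as $j$, are confined to $U$ at time $t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-hall}, more than $w|U|$ jobs of $P\cup\{j\}$ are confined to some set $U$. The plan $\pi$ maps those in $P$ into $U$, so there are at most $w|U|$ of them. Hence $j$ is confined to $U$, and so are exactly $w|U|$ jobs of $P$. These fill all slots of $U$ under $\pi$.
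\end{proof}

\section{Problem Complexity}

We give two adversaries. The one in \S\ref{sec-two} uses at most two slots per job, and the one in \S\ref{sec-sparse} keeps the sparsity bounded. In both, the \emph{debt} of a future slot $u$ is the number of pending jobs whose only remaining admissible slot is $u$.

A small example shows the difficulty. Let the jobs $(0,\{0,1\})$ and $(0,\{0,2\})$ arrive. An algorithm with one machine must postpone one of them, say to slot $u$. If the job $(u,\{u\})$ follows, the algorithm fails, although one machine suffices offline. We repeat this step so that debt accumulates on slots which the optimal schedule has left empty.

\subsection{Lower Bounds with Two Slots per Job}\label{sec-two}

Let $m,k_1,\ldots,k_L$ be positive integers, let $T=\prod_{i=1}^L(k_i+1)$, and let $X_0=\{0,\ldots,T-1\}$. For $i=1,\ldots,L$, round $i$ of the adversary runs as follows.

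\begin{itemize}
\item The earliest $|X_{i-1}|/(k_i+1)$ slots of $X_{i-1}$ are the \emph{hubs} of the round. The other slots of $X_{i-1}$ are split into groups of size $k_i$, one group $G_t$ for each hub $t$.
\item At each hub $t$, and for each $u\in G_t$, there arrive $m$ copies of the job $(t,\{t,u\})$.
\item When the last hub has passed, one \emph{survivor} is selected from each group. The survivors form $X_i$.
\end{itemize}

All slots of $X_i$ are later than the hubs of round $i$, so the rounds follow each other in time. In the end $X_L$ is a single slot $z$, and $m$ copies of $(z,\{z\})$ arrive.

\begin{lemma}\label{lem-opt}
For every choice of survivors, the job set has $mT$ jobs, horizon $T$, and optimum $m$.
\end{lemma}

\begin{proof}
Assign a job $(t,\{t,u\})$ of round $i$ to $t$ if $u$ survives round $i$, and to $u$ otherwise. Round $i$ then puts exactly $m$ jobs in each slot of $X_{i-1}\setminus X_i$, and none elsewhere. The last $m$ jobs go to $z$. Each of the $T$ slots receives exactly $m$ jobs, which is optimal.
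\end{proof}

\begin{theorem}\label{thm-det}
Let $c\ge1$ be an integer. For every deterministic online algorithm there is a job set on which it loses a job or uses more than $c$ machines. This set has $(c+2)!/2$ jobs, horizon $(c+2)!/2$, optimum $1$, and at most two slots per job.
\end{theorem}

\begin{proof}
Take $m=1$, $L=c$, and $k_i=c-i+2$, so that $T=(c+2)!/2$. From each group, select a slot of largest debt. Assume that the algorithm loses no job and uses at most $c$ machines. We claim that, after round $i$, every slot of $X_i$ has debt at least $i$.

This is trivial for $i=0$. A hub $t$ of round $i$ must execute its debt of at least $i-1$ jobs. It therefore executes at most $c-i+1<k_i$ of the jobs arriving at $t$. So the debt of some slot of $G_t$ rises to at least $i$, which proves the claim.

Slot $z$ now has to execute a debt of at least $c$ jobs and also the last job, a contradiction.
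\end{proof}

By repeating the construction on consecutive time intervals, we make any deterministic algorithm with $c$ machines lose at least a $2/(c+2)!$ fraction of arbitrarily large job sets with optimum $1$. Selecting the survivors at random gives a bound for all algorithms.

\begin{theorem}\label{thm-rand}
For all positive integers $m$ and $N$, every feasible randomized online algorithm uses in expectation at least
$$(1-o(1))\cdot\frac{\ln N}{\ln\ln N}\cdot m$$
machines on some job set with optimum $m$, at most $mN$ jobs, horizon at most $N$, and at most two slots per job. This holds even if $m$ and $N$ are known. The term $o(1)$ depends only on $N$.
\end{theorem}

\begin{proof}
Take $k_1=\cdots=k_L=K$, and select the survivors uniformly and independently. The job set does not depend on the algorithm. Let $M$ be the number of machines used, and let $\beta_i$ be the average debt of $X_i$ after round $i$, with $\beta_0=0$.

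Suppose round $i$ has $x$ hubs. Consider the $(K+1)x\beta_{i-1}$ jobs that form the debt of $X_{i-1}$, together with the $mKx$ jobs of the round. At most $Mx$ of them are executed in the hubs. By feasibility, the others are debt of the remaining $Kx$ slots. The average debt of these slots is thus at least $\beta_{i-1}+m-M/K$. The selection of the survivors is independent of everything up to the last hub, so
$$\E[\beta_i]\ge\E[\beta_{i-1}]+m-\E[M]/K.$$
Since $M\ge\beta_L+m$, we obtain $\E[M]\ge m(L+1)K/(K+L)$. By averaging, some fixed job set attains this bound.

Now let $K=\lceil\ln N\rceil$ and $L=\lfloor\ln N/\ln(K+1)\rfloor$. Then $T\le N$, $L=(1-o(1))\ln N/\ln\ln N$, and $L/K\to0$. Lemma~\ref{lem-opt} completes the proof.
\end{proof}

\subsection{Lower Bound for Bounded Sparsity}\label{sec-sparse}

The jobs above can have very large sparsity. To avoid this, we let all jobs of a round share one long hub.

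\begin{lemma}\label{lem-blocks}
Let $m,L,q,K$ be positive integers with $q<K$. Every feasible randomized online algorithm uses in expectation at least
$$m\cdot\frac{K+L(K-1)}{K+Lq}$$
machines on some set of $mK^L$ jobs with optimum $m$ and sparsity at most $K/q$, in which every $A_j$ is a union of at most two intervals.
\end{lemma}

\begin{proof}
Let $I_0=\{0,\ldots,K^L-1\}$. In round $i=1,\ldots,L$, cut the interval $I_{i-1}$ into $K$ equal blocks, and let the hub $H$ be the union of the first $q$ blocks. For every slot $u\in I_{i-1}$ outside the first block, $m$ jobs with admissible set $H\cup\{u\}$ arrive at the beginning of $I_{i-1}$. When $H$ has passed, choose $I_i$ uniformly among the other $K-q$ blocks. In the end $I_L=\{z\}$, and $m$ copies of $(z,\{z\})$ arrive.

A job of round $i$ has sparsity at most $|I_{i-1}|/|H|=K/q$. Offline, we spread the jobs of round $i$ with $u\in I_i$ evenly over the first block of $I_{i-1}$, and assign each other job of the round to its slot $u$. This puts exactly $m$ jobs in each slot of $I_{i-1}\setminus I_i$. Hence there are $mK^L$ jobs in total, and the optimum is $m$.

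Let $M$ be the number of machines used. Let $\beta_i$ be the average debt of $I_i$ after round $i$, with $\beta_0=0$, and write $S=|I_{i-1}|$. The debt of $I_{i-1}$ and the jobs of round $i$ amount to $S\beta_{i-1}+mS(1-1/K)$ jobs. At most $MqS/K$ of them are executed in $H$. The others are debt of $I_{i-1}\setminus H$, which has fewer than $S$ slots. As $I_i$ is a uniformly chosen block of this set,
$$\E[\beta_i]\ge\E[\beta_{i-1}]+m(1-1/K)-\E[M]\,q/K.$$
Summing over $i$ and using $M\ge\beta_L+m$ gives the bound for the random job set, and hence for some fixed one.
\end{proof}

\begin{theorem}\label{thm-sparse-lb}
For every real $\Delta\ge1$, no randomized online algorithm has a competitive factor below $\Delta$ on job sets of sparsity at most $\Delta$. This holds even if the optimum is a given integer $m$ and every $A_j$ is a union of at most two intervals.
\end{theorem}

\begin{proof}
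We may assume $\Delta>1$. Apply Lemma~\ref{lem-blocks} with large $K$ and $q=\lceil K/\Delta\rceil$. As $L\to\infty$, the bound tends to $m(K-1)/q$. This in turn tends to $m\Delta$ as $K\to\infty$.
\end{proof}

\section{Optimally Competitive Packing-via-Levels}

We now match the bounds of \S\ref{sec-two}. Our algorithm keeps a tentative slot for every pending job. It spends its idle machines on the jobs that were hardest to place.

\paragraph{The \emph{packing-via-levels} algorithm.}

The pending jobs are divided into levels $1,2,\ldots$, and a job never changes its level. The algorithm has two integer parameters that do not decrease over time: a \emph{width} $w$, and a number $M$ of machines which is at least $w$ times the number of levels. Each level maintains a $w$-plan for its pending jobs. At time $t$, the algorithm takes two steps.

\begin{itemize}
\item[(1)] \emph{Insertion.} The new jobs are offered one at a time to the levels $1,2,\ldots$, in this order. A level accepts $j$ if its pending jobs together with $j$ have a $w$-plan at time $t$, and it then adopts such a plan. Otherwise it \emph{refuses} $j$, and $j$ moves on to the next level.

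\item[(2)] \emph{Execution.} All jobs planned for slot $t$ are executed. The rest of the $M$ machines are filled, as far as possible, with other pending jobs for which $t$ is admissible. Higher levels have priority.
\end{itemize}

Deleting the executed jobs leaves valid plans for time $t+1$. Each insertion is a bipartite matching computation per level. The execution rule has the following consequence.

\begin{lemma}\label{lem-busy}
If $t$ is admissible for a pending job of level $i$ and this job is not executed in slot $t$, then at least $M-(i-1)w$ jobs of level at least $i$ are executed in slot $t$.
\end{lemma}

\begin{proof}
All $M$ machines are busy. Because of the priorities, the levels below $i$ execute only their planned jobs, of which there are at most $(i-1)w$.
\end{proof}

The next lemma shows that a level can refuse many jobs only if the situation of Lemma~\ref{lem-busy} has occurred in many slots.

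\begin{lemma}[\emph{Tracing the refused jobs}]\label{lem-trap}
Fix a level $i$ and a time interval $I$ in which the width is $w$. Let $F$ be the set of jobs refused by level $i$ during $I$, and let $Q$ be the set of jobs pending in level $i$ at some moment of $I$. Suppose that $o$ is a schedule for $F\cup Q$ of load at most $w$. Then there are a set $B\subseteq Q$ and disjoint sets $U,H$ of slots such that:
\begin{itemize}
\item[(a)] $|B|=w|U|$, $|U|\ge|F|/w$, and $|H|\ge|F|/w$;
\item[(b)] no job of $B\cup F$ is executed outside $U$;
\item[(c)] every $t\in H$ is earlier than some time in $I$, and $t=o(j)$ for a job $j\in Q$ that is still pending after slot $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_1,f_2,\ldots$ be the jobs of $F$ in the order of their refusals, which occur at their arrival times $t_1\le t_2\le\cdots$. Let $\pi_x$ be the plan of level $i$ when $f_x$ is refused, and let $U_x$ be the set given by Lemma~\ref{lem-block}. Since $f_x$ arrives at $t_x$, all of its admissible slots lie in $U_x$. Put $U=\bigcup_xU_x$.

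For $u\in U$, let $x(u)$ be the least $x$ with $u\in U_x$, and let $B_u$ consist of the $w$ jobs that $\pi_{x(u)}$ assigns to $u$. These jobs are pending and confined to $U_{x(u)}$ at time $t_{x(u)}$.

We claim that the sets $B_u$ are disjoint. Suppose $j\in B_u\cap B_v$ with $u\ne v$. One plan gives $j$ only one slot, so we may assume $x(u)<x(v)$. The slot $v$ is admissible for $j$, and $v\ge t_{x(v)}\ge t_{x(u)}$. Confinement gives $v\in U_{x(u)}$, contrary to the definition of $x(v)$.

Thus $B=\bigcup_uB_u$ has exactly $w|U|$ jobs. Each of them becomes confined to $U$ before it is executed, and the jobs of $F$ have no admissible slot outside $U$. This proves (b).

The schedule $o$ maps all of $F$ into $U$, so $|F|\le w|U|$. It has room in $U$ for at most $w|U|-|F|$ jobs of $B$. Hence it maps at least $|F|$ jobs of $B$ outside $U$. Let $H$ be the set of slots to which it maps them. Then $|H|\ge|F|/w$, which proves (a).

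Finally, let $j\in B_u$ with $o(j)\in H$. As $j$ is confined to $U$ at time $t_{x(u)}$, we have $o(j)<t_{x(u)}$. Since $j$ is still pending at time $t_{x(u)}$, we get (c).
\end{proof}

Below, $n_i$ denotes the total number of jobs that are ever offered to level $i$. So $n_1=|\J|$, and level $i$ refuses exactly $n_{i+1}$ jobs.

\paragraph{The exact factor for a known optimum.}

Let $c$ and $m\ge\OPT(\J)$ be given positive integers. We run the algorithm with $c$ levels, $w=m$, and $M=cm$. The $n_{c+1}$ jobs refused by level $c$ are discarded, and all other jobs are executed.

\begin{lemma}\label{lem-loss}
With these parameters, packing-via-levels loses at most $2|\J|/(c+2)!$ jobs. It loses no job if $\lceil|\J|/m\rceil<(c+2)!/2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-trap} to a level $i\le c$, the whole time line, and an optimal schedule $o$. Then $|F|=n_{i+1}$. By (c) and Lemma~\ref{lem-busy}, each slot of $H$ executes at least $(c-i+1)m$ jobs of level at least $i$. By (b), none of these jobs lies in $B$ or $F$. The sets $B$ and $F$ are also disjoint, and all of the jobs just named were offered to level $i$. Therefore
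$$n_i\ge n_{i+1}+m|U|+(c-i+1)m|H|.$$
By (a), both $|U|$ and $|H|$ are at least $\lceil n_{i+1}/m\rceil$. Hence
$$n_i\ge(c-i+3)\,n_{i+1}\qquad\text{and}\qquad\lceil n_i/m\rceil\ge(c-i+3)\,\lceil n_{i+1}/m\rceil.$$
Both statements follow, because $\prod_{i=1}^c(c-i+3)=(c+2)!/2$.
\end{proof}

\begin{theorem}\label{thm-exact}
Fix $N\ge1$, and consider deterministic online algorithms that are told $\OPT(\J)$. On job sets with at most $N$ jobs, their optimal competitive factor is exactly the least positive integer $c$ with $(c+2)!>2N$. The same holds for job sets with horizon at most $N$. Neither value changes if each job has at most two admissible slots.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-loss} and~(\ref{eq-size}), the algorithm with $m=\OPT(\J)$ is feasible and $c$-competitive. The lower bound is trivial for $c=1$. For $c\ge2$ we have $(c+1)!/2\le N$. Theorem~\ref{thm-det}, applied to $c-1$, then gives a job set in the class with optimum $1$ on which a given feasible algorithm uses at least $c$ machines.
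\end{proof}

\paragraph{An unknown optimum.}

Restarting the algorithm whenever the optimum doubles would lose a constant factor in the analysis. Instead, we keep the levels and let their width grow. Fix $0<\varepsilon\le1$, and let $m_k=(1+\varepsilon)^k$. For $k\ge0$, \emph{phase} $k$ consists of the times $t$ with $m_{k-1}<\OPT(\J(t))\le m_k$. In phase $k$ we use
$$w=w_k=\lfloor m_{k+1}\rfloor\qquad\text{and}\qquad M=(\Lambda+\lceil\varepsilon\Lambda\rceil)\,w_k,$$
where $\Lambda$ is the highest level that has accepted a job so far. New levels are opened as needed. An empty level accepts any job, so this algorithm is feasible.

\begin{lemma}\label{lem-decay}
There is a constant $C$, depending only on $\varepsilon$, such that $n_i\ge(i/C)\,n_{i+1}$ for all $i\ge1$.
\end{lemma}

\begin{proof}
Let $p\ge0$ be an integer with $(1+\varepsilon)^p\ge1/\varepsilon$. Fix a level $i$ and a non-empty phase $k$, and let $F_k$ be the set of jobs refused by level $i$ in this phase. Let $t^*$ be the first time that belongs to a phase of index at least $k-p$. We build a schedule $o$ from two parts.

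\begin{itemize}
\item The jobs of level $i$ that arrived before $t^*$ and were not executed before $t^*$ get the slots planned for them just before time $t^*$. The width at that moment is at most $m_{k-p}\le\varepsilon m_k$.
\item The jobs arriving from $t^*$ until the end of phase $k$ are scheduled optimally, with load at most $m_k$.
\end{itemize}

The load of $o$ is an integer of at most $(1+\varepsilon)m_k$, so it is at most $w_k$. Moreover, $o$ uses no slot before $t^*$.

Apply Lemma~\ref{lem-trap} to level $i$, phase $k$, and the restriction of $o$ to the jobs concerned. We obtain a set $H$ of at least $|F_k|/w_k$ slots. By (c), each $t\in H$ lies in one of the phases $k-p,\ldots,k$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, the width $w$ at time $t$ is at least $w_k/(2(1+\varepsilon)^p)$. A job of level $i$ is pending at $t$, so $\Lambda\ge i$ at that time. By Lemma~\ref{lem-busy}, slot $t$ executes at least $\varepsilon iw$ jobs of level at least $i$.

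Thus the phases $k-p,\ldots,k$ together execute at least $\varepsilon i|F_k|/(2(1+\varepsilon)^p)$ jobs of level at least $i$. When we sum over $k$, each of the $n_i$ jobs of level at least $i$ is counted at most $p+1$ times. As $\sum_k|F_k|=n_{i+1}$, the lemma holds with $C=2(p+1)(1+\varepsilon)^p/\varepsilon$.
\end{proof}

\begin{theorem}\label{thm-main}
For every fixed $0<\varepsilon\le1$, packing-via-levels is
$$\left((1+\varepsilon)^3+o(1)\right)\frac{\ln N}{\ln\ln N}\text{-competitive}$$
on job sets with at most $N$ jobs, and on job sets with horizon at most $N$. It needs to know neither $N$ nor the optimum. Consequently, for both classes, the optimal deterministic and randomized competitive factors are $(1+o(1))\ln N/\ln\ln N$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the final number of levels. The width never exceeds $(1+\varepsilon)^2\,\OPT(\J)$, so at most $((1+\varepsilon)\Lambda+1)(1+\varepsilon)^2\,\OPT(\J)$ machines are used.

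To bound $\Lambda$, assume $\Lambda\ge2$ and let $t$ be the time at which level $\Lambda$ is opened. Replace $\J$ by $\J(t)$. This set belongs to the same class and leads to the same number of levels. At time $t$, level $\Lambda-1$ refuses a job, so by Lemma~\ref{lem-block} it holds at least $w\ge\OPT(\J)$ jobs. Lemma~\ref{lem-decay} and~(\ref{eq-size}) give
$$N\ge\frac{|\J|}{\OPT(\J)}\ge\frac{n_1}{n_{\Lambda-1}}\ge\frac{(\Lambda-2)!}{C^{\Lambda-2}}.$$
By Stirling's formula, $\Lambda\le(1+o(1))\ln N/\ln\ln N$. This proves the first statement. The last one follows because $\varepsilon$ is arbitrary and Theorem~\ref{thm-rand}, with $m=1$, gives the matching lower bound.
\end{proof}

\section{$(\Delta+O(\Delta^{3/4}))$-Competitive Fewest-Slots-First}

We turn to job sets of sparsity at most $\Delta$, and match Theorem~\ref{thm-sparse-lb} up to a lower-order term in $\Delta$. Let $r_j(t)=|A_j\cap[t,\infty)|$ be the number of slots left to job $j$ at time $t$.

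\paragraph{The \emph{fewest-slots-first($M$)} algorithm.}

At time $t$, consider the pending jobs for which $t$ is admissible. Execute the $M$ of them with the smallest values $r_j(t)$, or all of them if there are fewer than $M$. For sparsity $1$, this is the earliest-deadline-first rule.

\paragraph{Feasibility of \emph{fewest-slots-first($M$)}.}

We bound the number of jobs that have few slots left although an offline schedule has already executed them. Let $\J$ have sparsity at most $\Delta$, and let $o$ be a schedule for $\J$ of load at most $m$, where $m$ may be real. For a parameter $\eta>0$, put
$$\kappa=\Delta+\eta,\qquad\rho=\kappa+\frac{\Delta-1}{\eta},\qquad\lambda=\frac{\kappa}{\eta}\cdot\frac{M}{M-\rho m}.$$

\begin{lemma}\label{lem-late}
Suppose $M>\rho m$. For all integers $\tau,s\ge0$, at most $(\lambda-1)ms$ of the jobs not executed before time $\tau$ satisfy both $o(j)<\tau$ and $r_j(\tau)\le s$.
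\end{lemma}

\begin{proof}
Note that $\lambda>1$. We use induction on $\tau$, the case $\tau=0$ being trivial. By the induction hypothesis with $s=0$, a job not executed before a time $t<\tau$ has $r_j(t)\ge1$. It follows that every job not executed before a time $t\le\tau$ satisfies
\begin{equation}\label{eq-deadline}
d_j\ge t+r_j(t).
\end{equation}
Indeed, this is immediate if $r_j(t)\ge1$, and otherwise it follows from $r_j(t-1)\ge1$.

We define a function $h$ backwards in time, starting from $h(\tau)=s$. Call a slot $t<\tau$ \emph{full} if it executes $M$ jobs and all of them have $r_j(t)\le h(t+1)+1$. Let $h(t)=h(t+1)+1$ if $t$ is full, and $h(t)=h(t+1)$ otherwise. Call a job $j$ \emph{critical} at time $t\le\tau$ if $a_j\le t$, it is not executed before $t$, and $r_j(t)\le h(t)$. In particular, the jobs executed in a full slot $t$ are critical at $t$.

Suppose that $j$ is critical at $t+1$ and that $a_j\le t$. If $t\notin A_j$, then $r_j(t)=r_j(t+1)\le h(t)$. If $t\in A_j$, then $r_j(t)\le h(t+1)+1$ and $j$ was passed over, so $t$ is full. In both cases $j$ is critical at $t$.

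Hence a job that is critical at $t$ is critical at all times from $a_j$ to $t$, and all its admissible slots before $t$ are full. So $|A_j|\le h(a_j)-h(t)+r_j(t)$. With~(\ref{eq-deadline}) and the sparsity bound, this gives
\begin{equation}\label{eq-critical}
t+r_j(t)\le d_j\le a_j+\Delta\bigl(h(a_j)-h(t)+r_j(t)\bigr)\le a_j+\Delta h(a_j).
\end{equation}

Let $D(t)$ be the set of jobs that are critical at $t$ and have $o(j)<t$. Our goal is to bound $|D(\tau)|$. If $j$ has the earliest arrival time in $D(t)$, then $o$ maps $D(t)$ to full slots in $[a_j,t)$, and so
\begin{equation}\label{eq-D}
|D(t)|\le m\bigl(h(a_j)-h(t)\bigr).
\end{equation}
Consider the potential function $\Phi(t)=t+\kappa h(t)$, and let $b\in\{0,\ldots,\tau\}$ maximize it. We proceed in three steps.

\begin{itemize}
\item[(i)] \emph{A bound on $|D(b)|$.} Suppose $D(b)$ is non-empty. Let $j\in D(b)$ arrive earliest, and let $x=h(a_j)-h(b)$. From $\Phi(a_j)\le\Phi(b)$ and~(\ref{eq-critical}),
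$$\kappa x\le b-a_j\le\Delta x+(\Delta-1)r_j(b)\le\Delta x+(\Delta-1)h(b).$$
Thus $x\le(\Delta-1)h(b)/\eta$. By~(\ref{eq-D}), $|D(b)|\le m(\Delta-1)h(b)/\eta$, which also holds if $D(b)$ is empty.

\item[(ii)] \emph{A bound on $h(b)$.} The full slots in $[b,\tau)$ execute $M(h(b)-s)$ jobs. Let $j$ be one of them. If $o(j)<b$, then $a_j<b$, so $j$ is critical at $b$ and belongs to $D(b)$. Otherwise, by~(\ref{eq-critical}),
$$b\le o(j)\qquad\text{and}\qquad o(j)+1\le d_j\le\Phi(a_j)\le b+\kappa h(b).$$
There are at most $m\kappa h(b)$ jobs of this second kind. Together with (i), we get $M(h(b)-s)\le\rho m\,h(b)$, that is, $h(b)\le sM/(M-\rho m)$.

\item[(iii)] \emph{A bound on $|D(\tau)|$.} Suppose $D(\tau)$ is non-empty, and let $j\in D(\tau)$ arrive earliest. By~(\ref{eq-critical}), $\tau\le a_j+\Delta h(a_j)$. Therefore
$$\tau+\eta h(a_j)\le\Phi(a_j)\le\Phi(b)\le\tau+\kappa h(b).$$
With (ii), this gives $h(a_j)\le\lambda s$. By~(\ref{eq-D}), $|D(\tau)|\le(\lambda-1)ms$. \qedhere
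\end{itemize}
\end{proof}

\begin{lemma}\label{lem-fsf}
Suppose $M>\rho m$. Then fewest-slots-first($M$) loses no job of $\J$. Moreover, for every time $\tau$, the jobs not executed before $\tau$ have a $\lceil\lambda m\rceil$-plan at time $\tau$.
\end{lemma}

\begin{proof}
The first statement is Lemma~\ref{lem-late} with $s=0$ and $\tau$ equal to the horizon. For the second, let $U$ be a finite set of slots, and consider the unexecuted jobs confined to $U$ at time $\tau$. Those with $o(j)\ge\tau$ have $o(j)\in U$, so there are at most $m|U|$ of them. The others have $o(j)<\tau$ and $r_j(\tau)\le|U|$, so there are at most $(\lambda-1)m|U|$ of them. Now apply Lemma~\ref{lem-hall}.
\end{proof}

If the optimum $m$ is known and $\Delta>1$, the choice $\eta=\sqrt{\Delta-1}$ shows that any number of machines above $(\Delta+2\sqrt{\Delta-1})\,m$ suffices. If the optimum is unknown, the second statement of Lemma~\ref{lem-fsf} lets us abandon an outdated guess at small cost.

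\begin{theorem}\label{thm-sparse-ub}
For every real $\Delta\ge1$, there is a deterministic online algorithm that is $(\Delta+27\Delta^{3/4})$-competitive on job sets of sparsity at most $\Delta$. It does not need to know the optimum.
\end{theorem}

\begin{proof}
Let $\gamma=\Delta^{-1/4}\le1$ and $\eta=\gamma\Delta$. Since $1/\gamma\le\gamma\Delta$, we have $\rho\le(1+2\gamma)\Delta$. Let $m_k=(1+\gamma)^k$, and let phase $k\ge0$ consist of the times $t$ with $m_{k-1}<\OPT(\J(t))\le m_k$.

The jobs arriving in phase $k$ have a schedule of load at most $m_k$. We give them to a fresh copy of fewest-slots-first($M_k$), with $M_k=\lceil(1+3\gamma)\Delta m_k\rceil$. Lemma~\ref{lem-fsf} applies to this copy with
$$\lambda\le\frac{1+\gamma}{\gamma}\cdot\frac{1+3\gamma}{\gamma}\le\frac{8}{\gamma^2}.$$
When a later phase begins, we stop the copy and execute its pending jobs according to the plan of Lemma~\ref{lem-fsf}. This takes at most $9m_k/\gamma^2$ separate machines, and no job is lost.

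We have $\sum_{0\le l<k}m_l\le m_k/\gamma$ and $1\le\gamma^{-3}=\gamma\Delta$. The number of machines in use during phase $k$ is therefore at most
$$(1+3\gamma)\Delta m_k+1+9m_k/\gamma^3\le(1+13\gamma)\Delta m_k.$$
Finally, $m_k\le(1+\gamma)\,\OPT(\J)$ and $(1+13\gamma)(1+\gamma)\le1+27\gamma$.
\end{proof}

Our bounds together determine the order of the factor for every combination of the two parameters.

\begin{corollary}
For given $n\ge16$ and $\Delta\ge1$, the optimal competitive factor on sets of at most $n$ unit jobs with sparsity at most $\Delta$ is $\Theta(\min\{\Delta,\ln n/\ln\ln n\})$, with or without randomization.
\end{corollary}

\begin{proof}
Theorems~\ref{thm-main} and~\ref{thm-sparse-ub} give the upper bound. For the lower bound, let $K=\lfloor\min\{\Delta,\ln n/\ln\ln n\}\rfloor$, which we may assume to be at least $2$. Then $K^K\le n$, and Lemma~\ref{lem-blocks} with $m=q=1$ and $L=K$ gives the bound $K/2$.
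\end{proof}

\section{Conclusion}

The constant competitive factor for unit jobs extends to the discrete version when the sparsity is bounded, and it grows linearly with that bound. With no such bound, two slots per job already force a factor of $(1-o(1))\ln n/\ln\ln n$, and longer lists are asymptotically no harder. Two finer questions remain open. The first is how closely the exact formula of Theorem~\ref{thm-exact} can be approached when the optimum is unknown. The second is the exact factor for a fixed sparsity $\Delta>1$, which would generalize the value $e$ at $\Delta=1$.

\end{document}
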